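\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dto}{\overset{\mathcal D}{\to}}
\newcommand{\eps}{\varepsilon}

\title{Change-Point Inference in High Dimension,\\ Uniformly in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the spatial sign self-normalized change-point test of Jiang, Wang and Shao. Its critical values come from a limit in which the dimension $p$ grows and the sample size $n$ is fixed, derived under finite variance and a logarithmic $\rho$-mixing rate across coordinates. We prove that this approximation holds uniformly over all $n\ge8$, and hence under every joint limit. If the variance is finite, no mixing rate is needed. If the rate is kept and $\rho(1)<1$, the marginal law need only lie in the domain of attraction of the normal law. For independent coordinates this tail condition is also necessary. Without it, the test remains valid when $p=o(n^2)$ and fails along sequences with $p\asymp n^2$. The joint limit also holds when the noise vectors are multiplied by random scales with an arbitrary law.
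\end{abstract}

\noindent{\it Keywords:} Change Points, Domain of Attraction, $\rho$-Mixing, Self-Normalization, Spatial Sign

\section{Introduction}

Tests for a change in a high-dimensional mean are calibrated by limit theorems, and each theorem prescribes how the sample size $n$ and the dimension $p$ grow. Wang, Zhu, Volgushev and Shao (2022) combined the U-statistic of Chen and Qin (2010) with the self-normalization of Shao and Zhang (2010). They obtained a pivotal limit $\cT$ as $n$ and $p$ diverge together, under sixth moments and cumulant conditions. Jiang, Wang and Shao (2022), henceforth JWS, inserted spatial signs into this statistic, following Chakraborty and Chaudhuri (2017). Their main result, Theorem 3.1, concerns stationary coordinates with finite variance and $\sum_k\rho(2^k)<\infty$. It gives a pivotal limit $\cT_n$ as $p\to\infty$ for each fixed $n$, and then $\cT_n\dto\cT$. This iterated limit does not say how large $p$ must be relative to $n$. The point matters in segmentation, where one data set is tested on intervals of very different lengths.

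Later joint limit theorems concern other statistics. Liu, Feng, Peng and Wang (2025) treat a spatial sign CUSUM. They assume sub-exponential components, moment conditions on the radius and, for a bounded spectrum, $p=O(n^{2-\omega})$ with $\omega>0$. Gao, Wang and Shao (2023) split the sample to obtain a limit as $n\to\infty$ that does not depend on the dimension. Zhao and Feng (2026) and Feng and Wang (2026) allow general correlation for one- and two-sample sign tests, which involve neither a scan nor a self-normalizer.

We strengthen the null theory of JWS in three ways. First, we show that the Kolmogorov distance to $\cT_n$ tends to zero as $p\to\infty$, \emph{uniformly in $n$}, and we delete the mixing rate. The result also covers the statistic without signs, so that for stationary $\rho$-mixing coordinates its joint limit needs two moments instead of six. Second, we extend the uniform approximation to infinite variance. For independent coordinates we find the exact class of marginal laws for which it holds, and the dimension threshold $p\asymp n^2$ outside that class. Third, under random scaling we replace their iterated limit, which needs moments of orders $4$ and $-4$ of the scale, by a joint limit that is uniform over all laws of the scale.

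Section~\ref{sec:test} recalls the statistics, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} lists what remains open. The proofs are in the supplement. We write $d_K$ for the Kolmogorov distance between the laws of two random variables, $x'$ for the transpose, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_r$ for the Euclidean, Frobenius, operator and $L^r$ norms.

\section{Test Statistics}\label{sec:test}

We observe $Y_i=\mu_i+X_i\in\mathbb R^p$, $1\le i\le n$, with i.i.d.\ $X_i$, and test $H_0:\mu_1=\dots=\mu_n$. Put $S(x)=x/\|x\|$, $S(0)=0$ and $S_{ij}=S(Y_i-Y_j)$. For $1\le l\le k<m\le n$, let $\sum_{(k;l,m)}$ run over $l\le j_1\ne j_3\le k<j_2\ne j_4\le m$. For a symmetric array $h=(h_{ij})$ define
\[
D^{(s)}(k;l,m)=\sum_{(k;l,m)}S_{j_1j_2}'S_{j_3j_4},\qquad
D^h(k;l,m)=\sum_{(k;l,m)}(h_{j_1j_3}-h_{j_1j_4}-h_{j_2j_3}+h_{j_2j_4}).
\]
Any such array $D$ has a self-normalized statistic
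\[
T[D]=\max_{4\le k\le n-4}\frac{D(k;1,n)^2}{W[D](k)},\qquad
W[D](k)=\frac1n\sum_{j=2}^{k-2}D(j;1,k)^2+\frac1n\sum_{j=k+2}^{n-2}D(j;k+1,n)^2,
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. The statistic of JWS is $T_n^{(s)}=T[D^{(s)}]$. Its counterpart without signs, scanned over the same range, is $T_n=T[D^h]$ with $h_{ij}=Y_i'Y_j$.

The fixed-$n$ limit is $\cT_n=T[D^{\mathcal Z}]$, where the $\mathcal Z_{ij}$, $i<j$, are independent standard normal. This agrees with the definition in JWS because, with $Z(l,m)=\sum_{l\le i<j\le m}h_{ij}$,
\begin{equation}\label{eq:DZ}
\tfrac12D^h(k;l,m)=(m-l)(m-k-1)Z(l,k)+(m-l)(k-l)Z(k+1,m)-(k-l)(m-k-1)Z(l,m).
\end{equation}
To define $\cT$, let $\mathbb W$ be Gaussian white noise on $\{0\le x<y\le1\}$, and let $Q(r_1,r_2)$ be the continuous version of $\sqrt2\,\mathbb W\{r_1\le x<y\le r_2\}$. Set
\begin{gather*}
G(r;r_1,r_2)=(r_2-r_1)\{(r_2-r)Q(r_1,r)+(r-r_1)Q(r,r_2)\}-(r-r_1)(r_2-r)Q(r_1,r_2),\\
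\mathcal W(r)=\int_0^rG(u;0,r)^2du+\int_r^1G(u;r,1)^2du,\qquad
\cT=\sup_{0\le r\le 1}\frac{G(r;0,1)^2}{\mathcal W(r)}.
\end{gather*}

\section{Theoretical Properties}\label{sec:theory}

\begin{defn}[$\rho$-mixing]
For a sequence $(\xi_t)_{t\ge1}$, let $\rho(d)$ be the supremum, over $k$, of the correlations between square integrable functions of $(\xi_t)_{t\le k}$ and of $(\xi_t)_{t\ge k+d}$. The sequence is $\rho$-mixing if $\rho(d)\to0$.
\end{defn}

\subsection{Assumptions}

Put $H(x)=\E(\xi_1^2\wedge x^2)$. A nondegenerate law lies in the domain of attraction of the normal law exactly when
\begin{equation}\label{eq:DAN}
x^2P(|\xi_1|>x)=o(H(x)),\qquad x\to\infty.
\end{equation}

\begin{ass}\label{ass:model}
The $X_i$ are independent copies of $(\xi_1,\dots,\xi_p)'$, where $(\xi_t)$ is a fixed strictly stationary $\rho$-mixing sequence, $\xi_1$ is nondegenerate and $\E\xi_1=0$.
\end{ass}

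\begin{ass}\label{ass:tail}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $\E\xi_1^2<\infty$;
\item[(b)] \eqref{eq:DAN} holds, $\rho(1)<1$ and $\sum_k\rho(2^k)<\infty$.
\end{enumerate}
\end{ass}

Case (a) is the setting of JWS with their rate assumption removed. Case (b) is the setting of Bradley's (1988) central limit theorem for infinite variance.

\subsection{Limiting Null}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:model} and \ref{ass:tail} and $H_0$,
\begin{equation}\label{eq:unif}
\lim_{p\to\infty}\ \sup_{n\ge8}\ d_K(T_n^{(s)},\cT_n)=0.
\end{equation}
Moreover $\cT_n\dto\cT$ as $n\to\infty$, and $T_n^{(s)}\dto\cT$ whenever $n\wedge p\to\infty$. The same statements hold for $T_n$.
\end{thm}

Theorem 3.1 of JWS follows from case (a) by fixing $n$. The rate they assume goes back to Ibragimov (1975), and it is essentially sharp for the central limit theorem for $\sum_t\xi_t$ under finite variance; see Bradley (2005). It can be dropped here because the statistic is driven by inner products of \emph{independent} sequences. Their variances involve squared autocovariances, which $\rho$-mixing controls with no rate (Lemma~\ref{lem:mix}).

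In case (b) the normalization of the inner products depends on $n$, and we replace $L^2$ approximation by an $n$-dependent mixture of $L^1$ and $L^2$. The self-normalizer cancels the normalization, so the critical values are unchanged.

\subsection{Analysis Under Heavier Tails}

Since signs are bounded, one might expect \eqref{eq:DAN} to be removable. It is not.

\begin{thm}\label{thm:iff}
Let the coordinates of the $X_i$ be i.i.d.\ with any fixed nondegenerate law, and let $H_0$ hold.
\begin{enumerate}
\item[(i)] If $p\to\infty$ and $p/n^2\to0$, then $T_n^{(s)}\dto\cT$.
\item[(ii)] If \eqref{eq:DAN} fails, there is $c>0$ with the following property. For every large $x$ there is a sequence of pairs $(n,p)$, with $n\to\infty$ and $p/n^2$ converging in $(0,\infty)$, along which $\liminf P(T_n^{(s)}>x)\ge c/x$. In contrast, $P(\cT>x)=O(x^{-r})$ for every $r$.
\item[(iii)] These statements are equivalent: \eqref{eq:DAN} holds; \eqref{eq:unif} holds; $T_n^{(s)}\dto\cT$ whenever $n\wedge p\to\infty$.
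\end{enumerate}
\end{thm}

Thus \eqref{eq:unif} holds for independent $t_2$ coordinates and fails for independent Student coordinates with fewer than two degrees of freedom. The failure comes from two observations having their largest entries in the same coordinate, which happens for about $n^2/p$ pairs. Chen, Pan and Wang (2026) use the analogue of $p=o(n^2)$ as a sufficient condition for Schott's statistic under regularly varying tails. Part (iii) parallels the characterization of asymptotic normality of Student's statistic by Gin\'e, G\"otze and Mason (1997).

\subsection{Analysis Under Stronger Dependence Structure}

Chakraborty and Chaudhuri (2017) and JWS create strong dependence between coordinates through a common random scale.

\begin{thm}\label{thm:rsrm}
Let $Y_i=\mu_i+X_i/R_i$, where the $X_i$ satisfy Assumptions~\ref{ass:model} and \ref{ass:tail}, and the $R_i$ are i.i.d., positive and independent of the $X_i$. Under $H_0$, as $n\wedge p\to\infty$,
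\[
\sup\,\{d_K(T_n^{(s)},\cT_n)+d_K(T_n^{(s)},\cT)\}\to0,
\]
where the supremum is over all laws of $R_1$ on $(0,\infty)$.
\end{thm}

Theorem 3.4 of JWS reaches $\cT$ by an iterated limit, with finite variance, the mixing rate and $\E(R_1^4+R_1^{-4})<\infty$. Theorem~\ref{thm:rsrm} covers, for example, spherical Cauchy noise with no relation between $n$ and $p$. Together with Theorem~\ref{thm:iff}, it shows that the test tolerates any heavy tail common to all coordinates, whereas its tolerance of separate heavy tails depends on $p/n^2$.

\section{Conclusion}\label{sec:con}

The fixed-$n$ critical values are asymptotically correct for all sample sizes at once, and for independent coordinates \eqref{eq:DAN} is the exact condition for this. Our results concern the null hypothesis and give no convergence rate. We have not determined whether $\rho(1)<1$ can be dropped in case (b), or whether the necessity of \eqref{eq:DAN} extends to dependent coordinates.

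\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplement\end{center}

Section~\ref{sec:proof} proves the theorems from the lemmas of Section~\ref{sec:lemma}. Limits are taken along a sequence of pairs $(n,p)$ with $p\to\infty$, in which $n$ is constant or tends to infinity. The law of $R_1$ may vary along the sequence, and $R_i\equiv1$ except in Theorem~\ref{thm:rsrm}. Constants in $\lesssim$ do not depend on $n$, $p$ or that law. Put $U_i=(X_i,R_i)$, let $\xi,\xi^*$ be independent copies of $\xi_1$, and write $\|D\|_*=\max_{l\le k<m}|D(k;l,m)|$. The function
\[
\Psi(x)=x^2\wedge n|x|
\]
satisfies $\Psi(x+y)\le4\Psi(x)+4\Psi(y)$ and $(\lambda\wedge\lambda^2)\Psi(x)\le\Psi(\lambda x)\le(\lambda\vee\lambda^2)\Psi(x)$ for $\lambda\ge0$.

For a function $\Phi$ of four observations, let $D^\Phi(k;l,m)=\sum_{(k;l,m)}\Phi(U_{j_1},\dots,U_{j_4})$, and let $\Phi^{(2)}$ be the sum of its Hoeffding components of order two. For a symmetric kernel $h$, put $h_{ij}=h(U_i,U_j)$ and $v_h(u)=\E h(u,U_1)^2$, and let $\|h\|_{\op}$ be the norm of its integral operator on $L^2$. Its double centering is
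\[
\pi h(u,u^*)=h(u,u^*)-\E h(u,U_1)-\E h(U_1,u^*)+\E h_{12}.
\]
It satisfies $v_{\pi h}\le2v_h+2\E h^2$. We call $h$ \emph{regular} if $\pi h=h$, $\E h^2\asymp1$, and
\begin{itemize}
\item for constant $n$: $(h_{ij}/\|h\|_2)_{i<j}\dto(\mathcal Z_{ij})_{i<j}$;
\item for $n\to\infty$: $\|h\|_{\op}\to0$, and $\E[h^2;|h|>\eps n]+\E[v_h;v_h>\eps n]\to0$ for every $\eps>0$.
\end{itemize}

We use three published results on mixing.
\begin{enumerate}
\item[(F1)] If the fields $\mathcal A_i\vee\mathcal B_i$ are independent, the maximal correlation of $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of those of the pairs $(\mathcal A_i,\mathcal B_i)$. This is due to Cs\'aki and Fischer; see Bradley (2005). So stacking or concatenating independent copies of a sequence does not increase $\rho(\cdot)$.
\item[(F2)] A bounded, centered, strictly stationary $\rho$-mixing sequence whose partial sums have variance tending to infinity satisfies the central limit theorem, normalized by the standard deviation (Ibragimov, 1975).
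\item[(F3)] Consider a centered triangular array whose mixing coefficients are bounded by a fixed $\rho(\cdot)$ with $\sum_k\rho(2^k)<\infty$. Suppose the entries are bounded by constants tending to zero, the sums of their variances are bounded, and the variances of the row sums are bounded away from zero. Then the standardized row sums are asymptotically standard normal. This is a special case of a theorem of Utev; see Merlev\`ede, Peligrad and Utev (2019, Theorem 4.1).
\end{enumerate}

\section{Proofs of Theorems}\label{sec:proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:rsrm}}

\paragraph{Step 1: reduction.}
Let $c_{ij}=R_j(R_i^2+R_j^2)^{-1/2}$, so that $S_{ij}=S(c_{ij}X_i-c_{ji}X_j)$. For a kernel $h$ on $\mathbb R^p$ put
\[
\Phi_h=c_{12}c_{34}h_{13}-c_{12}c_{43}h_{14}-c_{21}c_{34}h_{23}+c_{21}c_{43}h_{24}.
\]
Let $D$ be the array defining $T_n$. Steps 2--5 show that each of the following holds for some regular $h$ and some numbers $\kappa>0$:
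\[
\text{(A)}\quad\E\Psi(\kappa S_{12}'S_{34}-\Phi_h)\to0,\qquad\qquad
\text{(B)}\quad\|\kappa D-D^h\|_*=o_p(n^3)\ \text{ if }R_i\equiv1.
\]
Both functions in (A) have conditional mean zero given any single $U_i$. So (A) and Lemma~\ref{lem:max}(ii) give $\|\kappa D^{(s)}-D^{\Phi_h}\|_*=o_p(n^3)$.

If $R_i\equiv1$, then $D^{\Phi_h}=D^h/2$. By Lemma~\ref{lem:clt}, both statistics converge in law to $\cT_n$ when $n$ is constant, and to $\cT$ when $n\to\infty$. These laws are continuous by Lemma~\ref{lem:gauss}, so the convergence holds in $d_K$. Choosing $p=p_n\to\infty$ so fast that $d_K(T_n,\cT_n)\to0$ shows that $d_K(\cT_n,\cT)\to0$. If \eqref{eq:unif} failed, it would fail along a sequence with $n$ constant or $n\to\infty$, which we have excluded. This gives Theorem~\ref{thm:main}.

For general scales and $n\to\infty$, put $\chi(R_1)=\E(c_{12}\mid R_1)$ and $\tilde h_{ij}=\chi(R_i)\chi(R_j)h_{ij}$. Then $\Phi_h^{(2)}=\tilde h_{13}-\tilde h_{14}-\tilde h_{23}+\tilde h_{24}$, and Lemma~\ref{lem:max}(i) gives $\|D^{\Phi_h}-D^{\tilde h}\|_*=o_p(n^3)$. We have $0\le\chi\le1$, and $\E\chi\ge1/2$ because $c_{12}+c_{21}\ge1$. Hence
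\[
|\tilde h|\le|h|,\qquad\|\tilde h\|_{\op}\le\|h\|_{\op},\qquad\E\tilde h^2\ge\E h^2/16,
\]
so $\tilde h$ is regular. Since the laws of the scales were arbitrary, Lemma~\ref{lem:clt} gives Theorem~\ref{thm:rsrm}.

\paragraph{Step 2: small distances.}
Put $A=c_{12}X_1-c_{21}X_2$. For any function of $(U_1,U_2)$, a star denotes the same function of $(U_3,U_4)$. By nondegeneracy and compactness,
\[
2c_0:=\min_{c_1^2+c_2^2=1}\E\{(c_1\xi-c_2\xi^*)^2\wedge1\}>0.
\]
Let $\cG=\{\|A\|^2\ge c_0p\}$. Condition on the scales and apply Chebyshev's inequality and Lemma~\ref{lem:mix} to $\sum_t(A_t^2\wedge1)$. This gives $P(\cG^c)=o(p^{-1/2})$ in case (a) and $P(\cG^c)\lesssim1/p$ in case (b). With $K=\E S_{12}S_{12}'$, independence gives
\begin{equation}\label{eq:bad}
\E[(S_{12}'S_{34})^2;(\cG\cap\cG^*)^c]\le2P(\cG^c)\|K\|_{\op}.
\end{equation}

\paragraph{Step 3: finite variance.}
Normalize $\E\xi^2=1$, let $\Sigma=\E X_1X_1'$ and take $h(x,y)=x'y/\|\Sigma\|_F$. Then $\E h^2=1$ and $\|\Sigma\|_F^2\ge p$. Lemma~\ref{lem:mix}(i) gives $\|\Sigma\|_{\op}=o(\sqrt p)$, so $\|h\|_{\op}=\|\Sigma\|_{\op}/\|\Sigma\|_F\to0$.

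Let $\xi^M$ and $X_i^M$ be obtained by clipping coordinates to $[-M,M]$ and centering them. For independent centered vectors with covariances $\Sigma_1,\Sigma_2$, the inner product has second moment $\tr(\Sigma_1\Sigma_2)\le\|\Sigma_1\|_F\|\Sigma_2\|_F$. Hence Lemma~\ref{lem:mix}(i) yields
\begin{equation}\label{eq:trunc}
\E\{X_1'X_2-(X_1^M)'X_2^M\}^2\lesssim p\Var(\xi-\xi^M),
\end{equation}
with a constant independent of $M$. Fix finitely many coefficients $\alpha_{ij}$, $i<j$, not all zero. Then $\sum\alpha_{ij}(X_i^M)'X_j^M$ is a partial sum of a bounded stationary $\rho$-mixing sequence, by (F1). Distinct inner products are orthogonal, so its variance is at least $p\Var(\xi^M)^2\sum\alpha_{ij}^2$. Apply (F2) for large fixed $M$, and then let $M\to\infty$ using \eqref{eq:trunc}. It follows that any fixed collection of the $h_{ij}$, $i<j$, is asymptotically i.i.d.\ standard normal.

Since $\E h^2=1$, this convergence makes $h^2$ uniformly integrable, and hence also its conditional expectation $v_h$. So $h$ is regular, and (B) holds with zero error.

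For (A), take $\kappa=p/\|\Sigma\|_F\le\sqrt p$ and $\omega=\sqrt p\,1_{\cG}/\|A\|$. The ergodic theorem gives $\|X_i\|^2/p\to_p1$, and $X_1'X_2/p\to_p0$. Thus $\omega$ is bounded and tends to one in probability. Now
\[
\kappa S_{12}'S_{34}1_{\cG\cap\cG^*}-\Phi_h=(\omega\omega^*-1)\Phi_h,
\]
which tends to zero in $L^2$ by uniform integrability. Also $\E AA'=\Sigma$, so
\[
\|K\|_{\op}\le\|\Sigma\|_{\op}/(c_0p)+P(\cG^c)=o(p^{-1/2}).
\]
Hence $\kappa^2$ times \eqref{eq:bad} tends to zero, and (A) follows.

\paragraph{Step 4: a regular kernel for infinite variance.}
Assume (b) and $\E\xi^2=\infty$. Since $H(x)=2\int_0^xuP(|\xi|>u)du$, condition \eqref{eq:DAN} makes $H$ slowly varying, and Karamata's theorem gives
\begin{equation}\label{eq:tail}
\E[|\xi|;|\xi|>x]=o(H(x)/x).
\end{equation}
Take $\nu=1$ when proving (A) and $\nu=n$ when proving (B). Define $a\to\infty$ by $a^2=\nu pH(a)$. Let $\bar x$ be $x$ clipped to $[-a,a]$, and put $\bar\mu=\E\bar\xi$ and $\check x=\bar x-\bar\mu$, coordinatewise for vectors. Then
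\begin{equation}\label{eq:clip}
\nu pP(|\xi|>\delta a)\to0\quad(\delta>0),\qquad|\bar\mu|\le\E|\xi-\bar\xi|=o(H(a)/a).
\end{equation}
Define $b>0$ and $\varphi$ by
\[
p\,\E\Psi(\bar\xi\bar\xi^*/b)=1,\qquad\varphi(y)=\E\Psi(y\bar\xi/b),
\]
so that $p\E\varphi(\bar\xi)=1$. The scaling property of $\Psi$ gives
\begin{equation}\label{eq:key}
\varphi(y)\ge u^{-2}H(u)\Psi(uy/b),\qquad0<u\le a.
\end{equation}
Taking $u=a$, $y=\bar\xi^*$ and expectations gives the first bound below. Taking $u=1$, $y=a$ and using $\nu\le n$ then gives the second, which is equivalent to the third:
\begin{equation}\label{eq:ab}
\varphi(a)\le\nu,\qquad a/b\lesssim\sqrt\nu,\qquad b^2\gtrsim pH(a).
\end{equation}

Let $\psi_0(x,y)=\bar x\bar y/b$. We claim that for each $\eps\in(0,1)$,
\begin{equation}\label{eq:lind}
np\,\E[|\psi_0|;|\psi_0|>\eps n]\to0.
\end{equation}
This is a truncated form of the fact that independent products preserve \eqref{eq:DAN} (Maller, 1981). By symmetry we may restrict to $|\bar\xi|\ge|\bar\xi^*|$. Given $\bar\xi^*=y\ne0$, the event then forces
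\[
|\bar\xi|>u:=(\eps nb/|y|)\vee(\eps nb)^{1/2},
\]
and $u\to\infty$ uniformly in $y$. If $u\ge a$ the event is empty. Otherwise \eqref{eq:tail}, \eqref{eq:key} and $\Psi(uy/b)\ge\eps nu|y|/b$ give
\[
\frac{n|y|}b\E[|\bar\xi|;|\bar\xi|>u]\le o(1)\frac{n|y|H(u)}{bu}\le o(1)\eps^{-1}\varphi(y).
\]
Integrating over $y$ proves \eqref{eq:lind}.

Choose $\eps_p\to0$ so slowly that \eqref{eq:lind} holds with $\eps_p$, and put
\[
\psi_1=\psi_01(|\psi_0|\le\eps_pn),\quad\psi_2=\psi_0-\psi_1,\quad\psi=\pi\psi_1,\quad h(x,y)=\sum_{t=1}^p\psi(x_t,y_t).
\]
Then $np\E|\psi_2|\to0$ and $p\E\psi_1^2\to1$. Since $\pi\psi_0(x,y)=\check x\check y/b$,
\begin{equation}\label{eq:L1}
n\,\E|\check X_1'\check X_2/b-h_{12}|\le4np\E|\psi_2|\to0.
\end{equation}
We now check that $h$ is regular.

\emph{Variance.} We have $\E\psi_1(x,\xi)=\bar x\bar\mu/b-\E\psi_2(x,\xi)$ and $\E|\psi_2(x,\xi)|\le a\E|\xi|/b\lesssim\sqrt n$. Therefore
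\[
p\,\E\{\E(\psi_1\mid\xi)\}^2\lesssim\bar\mu^2pH(a)/b^2+\sqrt n\,p\E|\psi_2|\to0.
\]
So $p\E\psi^2\to1$, and Lemma~\ref{lem:mix}(ii) and (iii) give $\E h^2\asymp1$.

\emph{Constant $n$.} As $|\psi|\le4\eps_pn$, (F3) applies to every nonzero linear combination of the orthogonal variables $h_{ij}$. This proves regularity for constant $n$. For the remaining three checks let $n\to\infty$.

\emph{Lindeberg condition.} Concatenate $n^2$ independent copies of $(\psi(X_{1t},X_{2t})/n)_{t\le p}$. By (F1) and (F3), the standardized sum of $n^2$ independent copies of $h_{12}$ is asymptotically standard normal. Feller's converse to Lindeberg's theorem gives $\E[h^2;|h|>\eps n]\to0$.

\emph{Operator norm.} For $f\in L^2$ put $f_t(x)=\E(f(X_1)\mid X_{1t}=x)-\E f(X_1)$. By Lemma~\ref{lem:mix}(ii),
\[
\sum_t\|f_t\|_2^2=\E\Big\{f(X_1)\sum_tf_t(X_{1t})\Big\}\lesssim\|f\|_2\Big(\sum_t\|f_t\|_2^2\Big)^{1/2}.
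\]
Hence $|\E h_{12}f(X_1)f(X_2)|\le\|\psi\|_2\sum_t\|f_t\|_2^2\lesssim p^{-1/2}\|f\|_2^2$.

\emph{Conditional variance.} The same lemma gives $v_h(x)\lesssim1+\sum_t\varphi(\bar x_t)$, and then $\E v_h^2\lesssim1+p\E\varphi(\bar\xi)^2$. For every $\delta\in(0,1)$,
\[
p\E\varphi(\bar\xi)^2\le\varphi(\delta a)+\nu^2pP(|\xi|>\delta a)\le\delta\nu+o(\nu).
\]
Thus $\E v_h^2=o(n)$, and $h$ is regular.

For $\nu=n$, \eqref{eq:clip} shows that with probability tending to one no entry of the sample is clipped. Since $D$ is translation invariant, \eqref{eq:L1} gives (B) with $\kappa=1/b$.

\paragraph{Step 5: spatial signs for infinite variance.}
Let $\nu=1$, $\kappa=a^2/b$, $\omega=a1_{\cG}/\|A\|$ and $\check A=c_{12}\check X_1-c_{21}\check X_2$. Note that $H(a)\to\infty$, $H(a)=p^{o(1)}$ and $\omega^2\lesssim H(a)$. Decompose
\begin{gather*}
\kappa S_{12}'S_{34}-\check A'\check A^*/b=I_0+I_1+I_2,\qquad I_0=\kappa S_{12}'S_{34}1_{(\cG\cap\cG^*)^c},\\
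I_1=(\omega\omega^*-1)\check A'\check A^*/b,\qquad I_2=\omega\omega^*(A'A^*-\check A'\check A^*)/b.
\end{gather*}
By \eqref{eq:L1}, (A) follows once $\E\Psi(I_j)\to0$ for $j=0,1,2$.

\emph{The term $I_0$.} For a unit vector $e$, Lemma~\ref{lem:mix}(ii) and \eqref{eq:clip} give
\[
\E|e'A|\lesssim\E|e'\check X_1|+\sqrt p\,\E|\xi-\bar\xi|\lesssim H(a)^{1/2}.
\]
Since $(e'S_{12})^2\le1_{\cG^c}+|e'A|/\sqrt{c_0p}$, we get $\|K\|_{\op}\lesssim(H(a)/p)^{1/2}$. By \eqref{eq:bad} and \eqref{eq:ab}, $\E I_0^2\lesssim H(a)^{3/2}p^{-1/2}\to0$.

\emph{The weight $\omega$.} We show that $\omega\to1$ in every $L^r$, $r<\infty$. The variable $\|\bar X_1\|^2/a^2$ has mean one and variance $\lesssim\delta^2+pP(|\xi|>\delta a)$ for every $\delta>0$. Also $P(X_1\ne\bar X_1)\to0$ and $\E|X_1'X_2|\lesssim p=o(a^2)$. Thus $\omega\to_p1$.

For the moments, choose $M$ with $P(|\xi|\le M)\ge1/2$. One of $c_{12},c_{21}$ is at least $2^{-1/2}$, say the first. Then $|A_t|\ge|X_{1t}|/2$ when $|X_{1t}|\ge5M$ and $|X_{2t}|\le M$. So for $u\ge1$,
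\[
\E(A_t^2\wedge u^2\mid R_1,R_2)\ge\max\{2c_0,(H(u)-25M^2)/8\}\gtrsim H(u).
\]
Chebyshev's inequality and Lemma~\ref{lem:mix}(ii) give $P(\|A\|^2<cpH(u))\lesssim u^2/(pH(u))$ for some $c>0$. Fix $\delta>0$ and take $u=a/x$ with $1\le x\le a$. Potter's bound gives $H(u)\ge c_\delta x^{-\delta}H(a)$, and so
\[
P(\omega>C_\delta x^{\delta/2})\le C_\delta x^{\delta-2}.
\]
This extends to $x>a$, after enlarging $C_\delta$, because $\omega^2\lesssim H(a)$. As $\delta$ is arbitrary, every moment of $\omega$ is bounded.

\emph{Coordinatewise bounds.} Put $w=1+\omega$, $J=\omega(A-\check A)$ and
\[
\beta_t=|\bar X_{1t}|+|\bar X_{2t}|,\qquad\theta_t=|\bar\mu|+a1(|X_{1t}|\vee|X_{2t}|>a).
\]
Use $|\omega A_t|\le a$, and distinguish whether clipping occurs in coordinate $t$. This gives
\begin{equation}\label{eq:coord}
|\omega A_t|\le w\beta_t,\qquad|J_t|\le2w\theta_t,\qquad|\check A_t|\le\beta_t+2\theta_t.
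\end{equation}
By \eqref{eq:clip} and \eqref{eq:ab}, $\E\theta_1/b=o(1/p)$. By \eqref{eq:key} with $u=1$ and $u=a$, uniformly in $y$,
\begin{equation}\label{eq:theta}
\E\Psi(y\theta_1/b)\lesssim|\bar\mu|\Psi(y/b)+P(|\xi|>a)\Psi(ay/b)\le o(1)\varphi(y).
\end{equation}
Let $\Lambda_\beta=\sum_t\varphi(\beta_t)$ and $\Lambda_\theta=\sum_t\varphi(\theta_t)$. Then $\E\Lambda_\beta\le8$, and integrating \eqref{eq:theta} against the law of $\bar\xi$ gives $\E\Lambda_\theta\to0$. All summands lie in $[0,\varphi(2a)]\subset[0,4]$. So Lemma~\ref{lem:mix}(ii) gives $\|\Lambda_\beta\|_2\lesssim1$ and $\|\Lambda_\theta\|_2\to0$. It also gives, for any fixed vector $y$,
\begin{equation}\label{eq:cond}
\E\Psi(y'\check A^*/b)\lesssim\sum_t\varphi(y_t).
\end{equation}

\emph{The term $I_1$.} With $\zeta=|\omega^2-1|$ we have $|\omega\omega^*-1|\le\zeta+\zeta^*$. Use symmetry, condition on $(U_1,U_2)$, and apply \eqref{eq:cond} and the Cauchy--Schwarz inequality:
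\[
\E\Psi(I_1)\lesssim\E\{(\zeta+\zeta^2)(\Lambda_\beta+\Lambda_\theta)\}\to0.
\]

\emph{The term $I_2$.} This term is symmetric in the two pairs of observations, so we may restrict to $\omega^*\le\omega$. On that event $bI_2=\omega A'J^*+\omega^*J'\check A^*$ satisfies
\[
b|I_2|\le2w^2\sum_t\beta_t\theta_t^*+w|J'\check A^*|.
\]
The right side no longer contains $\omega^*$. Condition on $(U_1,U_2)$. Apply Lemma~\ref{lem:mix}(ii) and \eqref{eq:theta} to the first sum after separating its mean, and apply \eqref{eq:coord} and \eqref{eq:cond} to the second term. With $B=p^{-1}\sum_t\beta_t$, this yields
\[
\E\Psi(I_2)\lesssim o(1)\E(w^4\Lambda_\beta)+o(1)\E(w^4B^2)+\E(w^4\Lambda_\theta).
\]
The first and last terms tend to zero by the Cauchy--Schwarz inequality. Finally $\E B\lesssim1$ and $\Var B\lesssim H(a)/p$, so $\E(w^4B^2)\lesssim\E w^4+H(a)^3/p\lesssim1$. This proves (A).\qed

\subsection{Proof of Theorem~\ref{thm:iff}}

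Let $g(x)=\E S(x-X_1)$, $g_i=g(X_i)$, $\Omega=\E g_1g_1'$ and $h(x,y)=g(x)'g(y)$. Antisymmetry gives $\E g_1=0$. The coordinates of $X_1-X_2$ are i.i.d.\ and symmetric, so $K=\E S_{12}S_{12}'$ is a multiple of the identity, and $\Omega\preceq K\preceq I/p$. Hence
\begin{equation}\label{eq:rank}
|h|\le1,\qquad v_h\le1/p,\qquad\|h\|_{\op}\le1/p.
\end{equation}
For $\Phi=S_{12}'S_{34}$ we have $\E\Phi^2=\tr K^2\le1/p$ and $\Phi^{(2)}=(g_1-g_2)'(g_3-g_4)$. So Lemma~\ref{lem:max}(i) gives, as $n\to\infty$,
\begin{equation}\label{eq:rem}
\|D^{(s)}-D^h\|_*=o_p(n^3/\sqrt p).
\end{equation}

(i) The cosines of the angles of a triangle with distinct vertices sum to at least one. Thus
\[
\tr\Omega=\E S_{12}'S_{13}\ge\tfrac13P(X_1,X_2,X_3\text{ are distinct})\to\tfrac13,
\]
and $\E h^2=\tr\Omega^2\ge(\tr\Omega)^2/p\gtrsim1/p$. By \eqref{eq:rank} and $\sqrt p=o(n)$, the kernel $\sqrt p\,h$ is regular. Apply \eqref{eq:rem} and Lemma~\ref{lem:clt}.

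(ii) There are $\delta>0$ and a sequence $u\to\infty$ with $q:=P(|\xi|>u)\ge\delta H(u)/u^2$. Take $p=\lfloor1/(2q)\rfloor$ and $M=(2/\delta)^{1/2}$. Then
\[
P\Big(\max_t|X_{1t}|\le u,\ \|X_1\|\le Mu\Big)\ge1-pq-\frac{pH(u)}{M^2u^2}\ge\frac14,
\]
and the same holds with one coordinate deleted. So, with probability at least $pq/4\ge1/9$ eventually, $X_1$ has exactly one coordinate exceeding $u$ in modulus, and the other coordinates have norm at most $Mu$.

Let $y$ be such a vector, say with $y_t>u$. The ratio $(y_t-X_{2t})/\|y-X_2\|$ is positive if $|X_{2t}|\le u/2$, and is at least $1/(2+4M)$ if also $\|X_2\|\le Mu$. Therefore the $t$th coordinate of $g(y)$ is at least $1/(8+16M)-2P(|\xi|>u/2)$. Negative $y_t$ is treated in the same way. Hence, for a constant $\tau>0$, eventually $P(\max_t|g_{1t}|\ge\tau)\ge1/9$.

Let $t_i$ maximize $|g_{it}|$, with ties broken uniformly at random. The coordinates of $g_i$ are exchangeable, so $t_1,t_2$ are independent and uniform. Let $\tilde g_2$ be $g_2$ with coordinates $t_1,t_2$ interchanged. Then $(g_1,\tilde g_2)$ has the law of $(g_1,g_2)$ given $t_1=t_2$. Moreover,
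\[
g_1'\tilde g_2=h_{12}+(g_{1t_1}-g_{1t_2})(g_{2t_2}-g_{2t_1})=g_{1t_1}g_{2t_2}+o_p(1),
\]
because $h_{12}$, $g_{1t_2}$ and $g_{2t_1}$ have second moments at most $1/p$. Put $\mathcal E_{ij}=\{|h_{ij}|\ge\tau^2/2\}$. For large $p$ and $\{i,j\}\ne\{i',j'\}$ we obtain
\begin{equation}\label{eq:coll}
P(\mathcal E_{ij})\ge\frac1{100p},\qquad P(\mathcal E_{ij}\cap\mathcal E_{i'j'})\le\Big(\frac4{\tau^4p}\Big)^2.
\end{equation}
The second bound follows from $v_h\le1/p$, conditioning on the common observation if there is one.

Fix a small $\lambda>0$, and take $k=\lfloor\sqrt{\lambda p}\rfloor$ and $n=2k$. The constants below do not depend on $\lambda$. Fix $i\le k<j$. By \eqref{eq:DZ}, $h_{ij}$ has coefficient $-2(k-1)^2$ in $D^h(k;1,n)$, and it does not occur in $W[D^h](k)$. Split the other pairs into those containing $i$, those containing $j$, and the rest. Given $(X_i,X_j)$, the kernel values in each group are orthogonal, with second moments at most $1/p$. All coefficients in $D^h$ are at most $2n^2$ in modulus. Hence
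\[
\E\big[\{D^h(k;1,n)+2(k-1)^2h_{ij}\}^2+W[D^h](k)\ \big|\ X_i,X_j\big]\le C\lambda n^4.
\]
For small $\lambda$, Markov's inequality shows that the event
\[
\mathcal A=\{|D^h(k;1,n)|\ge\tau^2n^2/8,\quad W[D^h](k)\le2C\lambda n^4\}
\]
satisfies $P(\mathcal A\mid\mathcal E_{ij})\ge1/2$. Bonferroni's inequality for the $k^2$ events $\mathcal A\cap\mathcal E_{ij}$ and \eqref{eq:coll} give
\[
\liminf P(\mathcal A)\ge\lambda/200-16\lambda^2/\tau^8\ge\lambda/400.
\]
For fixed $\lambda$ the error in \eqref{eq:rem} is $o_p(n^2)$. Thus $\liminf P(T_n^{(s)}>c'/\lambda)\ge\lambda/400$ for a constant $c'>0$, and we take $\lambda=c'/x$. The bound on the tail of $\cT$ follows from Lemma~\ref{lem:gauss}.

(iii) Under \eqref{eq:DAN} the mean exists and may be subtracted, so Theorem~\ref{thm:main} gives \eqref{eq:unif}. As $\cT_n\dto\cT$, \eqref{eq:unif} implies the joint limit. By (ii), the joint limit implies \eqref{eq:DAN}.\qed

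\section{Auxiliary Lemmas}\label{sec:lemma}

In the next lemma, square summability of the autocovariances is a consequence of Helson and Sarason (1967). We need a constant that is uniform over functions of the sequence, and obtain it by the factorization method of Helson and Szeg\H{o} (1960). The variance bound in (ii) is due to Utev (1991), and bounds of type (iii) underlie Bradley (1988). We give proofs of all three.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{ass:model}, let $f_t$ be a square integrable function of the $t$th terms of finitely many independent copies of $(\xi_t)$. In (i) and (iii) the function does not depend on $t$, and $\gamma$ is the autocovariance of $(f_t)$. The following bounds depend only on $\rho(\cdot)$.
\begin{enumerate}
\item[(i)] $\sum_j\gamma(j)^2\lesssim\gamma(0)^2$ and $\sum_{|j|<p}|\gamma(j)|\le o(\sqrt p)\gamma(0)$.
\item[(ii)] If $\sum_k\rho(2^k)<\infty$, then $\Var\sum_tf_t\lesssim\sum_t\Var f_t$ and $\E\Psi(\sum_t(f_t-\E f_t))\lesssim\sum_t\E\Psi(f_t)$.
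\item[(iii)] If $\sum_k\rho(2^k)<\infty$ and $\rho(1)<1$, then $\Var\sum_{t\le p}f_t\gtrsim p\gamma(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Center the $f_t$ and write $\gamma(j)=\int z^jd\sigma$, with $\sigma$ the spectral measure on the unit circle. Let $P_1=\sum a_jz^j$ and $P_2=\sum b_jz^j$ be complex polynomials. Apply the definition of $\rho(d)$ and (F1) to the real and imaginary parts of $\sum a_jf_{s-j}$ and $\sum b_jf_{s+d+j}$, with $s$ large. This gives
\begin{equation}\label{eq:HS}
\Big|\int z^dP_1P_2\,d\sigma\Big|\le\frac{\rho(d)}2\int(|P_1|^2+|P_2|^2)\,d\sigma.
\end{equation}
This family of inequalities is preserved by rotating and averaging measures. So it holds for the bounded density $F_r(z)=\sum_j\gamma(j)r^{|j|}z^j$, $0<r<1$, with respect to normalized Lebesgue measure. For that density it extends to all $P_1,P_2$ in the Hardy space $H^2$.

By Riesz factorization, $g=\sum_{j\ge d}\gamma(j)r^jz^j$ equals $z^dP_1P_2$ with $P_1,P_2\in H^2$ and $|P_1|^2=|P_2|^2=|g|$ on the circle. Hence
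\[
\|g\|_2^2=\int gF_r\le\rho(d)\int|g|F_r\le\rho(d)\|g\|_2\|F_r\|_2.
\]
If $\rho(d_0)\le1/2$, it follows that $\|F_r\|_2^2\le2d_0\gamma(0)^2+\|F_r\|_2^2/2$. Letting $r\uparrow1$,
\[
\sum_j\gamma(j)^2\le4d_0\gamma(0)^2,\qquad\sum_{j\ge d}\gamma(j)^2\le4d_0\rho(d)^2\gamma(0)^2.
\]
The second claim follows from the Cauchy--Schwarz inequality with $d=\lceil p^{1/4}\rceil$.

(ii) Let $C_N$ be the best constant in $\|\sum f_t\|_2\le C_N(\sum\|f_t\|_2^2)^{1/2}$ for $N$ consecutive centered terms. For large $N$, the middle third contains $d=\lfloor\sqrt N/2\rfloor$ disjoint blocks of length $d$. One of them carries at most a fraction $1/d$ of $\sum\|f_t\|_2^2$. Separating that block gives
\[
C_N\le C_{\lceil2N/3\rceil}\{(1+\rho(d))^{1/2}+d^{-1/2}\}.
\]
Iteration gives $\sup_NC_N<\infty$. For the bound on $\Psi$, split each $f_t$ according to whether $|f_t|\le n$, and center both parts. Use the variance bound for the small parts and the triangle inequality in $L^1$ for the large parts.

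(iii) Normalize $\gamma(0)=1$, and replace $\sigma$ by any of its rotations. Put $k_r(z)=(1-r^2)/(1-rz)^2$ and $F(r)=\int|k_r|d\sigma$, the Poisson integral of $\sigma$. Then $(1-r^2)F'(r)=2\operatorname{Re}\int zk_r\,d\sigma$. Taking $P_1=P_2=\sqrt{k_r}$ in \eqref{eq:HS}, by polynomial approximation, gives $|\int z^dk_r\,d\sigma|\le\rho(d)F(r)$. The case $d=1$ integrates to
\[
F(r)\ge\{(1-r)/(1+r)\}^{\rho(1)}.
\]
For $r\ge1/2$ we have $|k_r||1-z|^2\le4(1-r)$, so $\int|z-z^d||k_r|d\sigma\le2d\{(1-r)F(r)\}^{1/2}$. With $\delta=(1-\rho(1))/4$, these bounds give
\[
(1-r)|F'(r)|/F(r)\lesssim\rho(d)+d(1-r)^{2\delta}.
\]
Choose $d=\lceil(1-r)^{-\delta}\rceil$. The rate condition then gives $\int_{1/2}^1|F'/F|\lesssim1$, so $F\ge c>0$ for every $r$ and every rotation. Thus $\sigma$ dominates $c$ times normalized Lebesgue measure, and $\Var\sum_{t\le p}f_t=\int|\sum_{t\le p}z^t|^2d\sigma\ge cp$.
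\end{proof}

The next proofs use Cairoli's form of Doob's inequality. For a function $\Delta$ of independent $U_1,\dots,U_n$ and $r>1$,
\begin{equation}\label{eq:doob}
\Big\|\max_{l\le m}|\E(\Delta\mid U_l,\dots,U_m)|\Big\|_r\le\Big(\frac r{r-1}\Big)^2\|\Delta\|_r.
\end{equation}
To see this, condition first on $(U_l,\dots,U_n)$ and then on $(U_1,\dots,U_m)$, and apply Doob's inequality twice.

\begin{lemma}\label{lem:max}
Let $\Phi=\Phi(U_1,\dots,U_4)$ be square integrable with $\E(\Phi\mid U_i)=0$ for each $i$. Then, with absolute constants,
\begin{enumerate}
\item[(i)] $\E\|D^{\Phi-\Phi^{(2)}}\|_*^2\lesssim n^5(\log n)^6\,\E\Phi^2$;
\item[(ii)] $\E\|D^\Phi\|_*\lesssim n^3\{(\E\Psi(\Phi))^{1/2}+\E\Psi(\Phi)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Hoeffding component of order $s$ contributes to $D^\Phi(k;l,m)$ a deterministic factor of at most $n^{4-s}$, times at most four sums of the form $\sum f(U_{i_1},\dots,U_{i_s})$. Here $f$ is completely degenerate with $\E f^2\le\E\Phi^2$. The sum runs over $l\le i_1<\dots<i_s\le m$, with a prescribed number $e$ of indices at most $k$. Its terms are orthogonal.

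If $s\ge3$, then $1\le e<s$, and the constraint has indicator $1(i_e\le k)-1(i_{e+1}\le k)$. Group the terms by $(i_1,i_e,i_s)$ or by $(i_1,i_{e+1},i_s)$. The sum becomes a difference of sums of orthogonal triple arrays over boxes. Each box is a disjoint union of $O(\log^3n)$ dyadic boxes, and each point lies in $O(\log^3n)$ dyadic boxes. As in the Rademacher--Menshov inequality, the maximum over boxes therefore has second moment $\lesssim n^s(\log n)^6\E\Phi^2$. This proves (i).

If $s=2$, put $Z(l,m)=\sum_{l\le i<j\le m}f(U_i,U_j)=\E(Z(1,n)\mid U_l,\dots,U_m)$. The sum is $Z(l,k)$, $Z(k+1,m)$ or $Z(l,m)-Z(l,k)-Z(k+1,m)$. Thus \eqref{eq:doob} and (i) give $\E\|D^\Phi\|_*^2\lesssim n^6\E\Phi^2$.

For (ii), split $\Phi$ according to whether $|\Phi|\le n$, and remove from each part its components of orders zero and one. This operation is bounded on $L^1$ and $L^2$, and the two parts still add up to $\Phi$. Apply the last bound to the small part, and the bound $\E\|D^f\|_*\le n^4\E|f|$ to the large part.
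\end{proof}

\begin{lemma}\label{lem:gauss}
Almost surely $\inf_r\mathcal W(r)>0$. All moments of $\cT$ are finite. The laws of $\cT$ and of $\cT_n$, $n\ge8$, have no atoms.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_d$ be orthonormal polynomials on $[0,1/2]$. For $r\in[1/2,1]$ put
\[
L(r)=\Big(\int_0^{1/2}G(u;0,r)e_j(u)du\Big)_{j\le d},
\]
so that $\mathcal W(r)\ge\|L(r)\|^2$. The white noise integrand of $G(u;0,r)/\sqrt2$ at $x<y<r$ is $u^2$ for $u<x$, $-u(r-u)$ for $x<u<y$, and $(r-u)^2$ for $u>y$. Its integral against a polynomial $e(u)$ has $y$-derivative $-r(r-y)e(y)$ for $y<1/2$. So $L(r)$ is a nondegenerate Gaussian vector, and by compactness its density is bounded uniformly in $r$.

Since $\E\|L(r)-L(r^*)\|^2\lesssim|r-r^*|$, Kolmogorov's criterion shows that the H\"older constant $M$ of $L$ of order $2/5$ has all moments. A grid of mesh $\eps^3$ gives
\[
P\Big(\inf_{r\ge1/2}\mathcal W(r)<\eps^2\Big)\le C_d\,\eps^{d-3}+P(M>\eps^{-1/5}).
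\]
Time reversal handles $r\le1/2$. As $d$ is arbitrary, $1/\inf\mathcal W$ has all moments. So does the Gaussian supremum $\sup|G|$, and hence so does $\cT$.

For $\delta\in(0,1/2)$, restrict the supremum in $\cT$ to $[\delta,1-\delta]$, and let $N=\mathbb W([0,\delta]\times[1-\delta,1])$. On this range $\mathcal W$ does not involve that square. The integrand of $G(r;0,1)$ equals $-\sqrt2\,r(1-r)$ on it. So the square root of the restricted supremum is $\max_r|\alpha(r)+\beta(r)N|$, where $(\alpha,\beta)$ is continuous and independent of $N$, and $\beta$ never vanishes. This convex function of $N$ has a supporting line of nonzero slope at each point. It therefore takes each value at most twice, and its law has no atoms.

Since $G(0;0,1)=G(1;0,1)=0$, almost surely $\cT$ equals the restricted supremum for some rational $\delta$. So $\cT$ has no atoms. For $\cT_n$ the denominators are almost surely positive, and the same argument applies with $N=\mathcal Z_{1n}$.
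\end{proof}

The last proof uses Hall's (1984) martingale method. For closely related functional limit theorems, see D\"obler, Kasprzak and Peccati (2022) and Wang, Zhu, Volgushev and Shao (2022).

\begin{lemma}\label{lem:clt}
Let $h$ be regular and $\|D-D^h\|_*=o_p(n^3)$. Then $T[D]\dto\cT_n$ if $n$ is constant, and $T[D]\dto\cT$ if $n\to\infty$.
\end{lemma}

\begin{proof}
For constant $n$ this is the continuous mapping theorem. Let $n\to\infty$ and normalize $\E h^2=1$. For $\eps_n\to0$ slowly, replace $h$ by
\[
\pi\big\{h(u,u^*)\,1\big(|h(u,u^*)|\vee v_h(u)\vee v_h(u^*)\le\eps_nn\big)\big\}.
\]
This changes $h$ by $o(1)$ in $L^2$, and so changes $D^h$ by $o_p(n^3)$ uniformly, by \eqref{eq:DZ} and \eqref{eq:doob}. We may thus assume
\[
\E h^2\to1,\qquad\|h\|_{\op}\to0,\qquad\E h^4=o(n^2),\qquad\E v_h^2=o(n).
\]

For coefficients $|\alpha_{ij}|\le1$, let $M=\sum_j\Delta_j$, with martingale differences $\Delta_j=n^{-1}\sum_{i<j}\alpha_{ij}h_{ij}$. Conditioning on $U_j$ gives
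\[
\sum_j\E\Delta_j^4\lesssim n^{-2}\E h^4+n^{-1}\E v_h^2\to0.
\]
The predictable variation of $M$ is $n^{-2}\sum_{i,i'}\beta_{ii'}\Gamma(U_i,U_{i'})$, where $|\beta_{ii'}|\le n$ and $\Gamma(u,u^*)=\E h(u,U_1)h(u^*,U_1)$. The kernel $\Gamma$ is degenerate, $\Gamma(u,u)=v_h(u)$ and $\E\Gamma(U_1,U_2)^2\le\|h\|_{\op}^2\E h^2$. So the predictable variation has variance $\lesssim\E v_h^2/n+\|h\|_{\op}^2\to0$. By the martingale central limit theorem, the finite-dimensional laws of
\[
Q_n(r_1,r_2)=\sqrt2\,n^{-1}Z(\lfloor nr_1\rfloor+1,\lfloor nr_2\rfloor)
\]
converge to those of $Q$. Rosenthal's martingale inequality also gives $\E M^4\lesssim(\E M^2)^2+o(1)$.

For tightness, fix $N$, put $m_j=\lfloor jn/N\rfloor$, and set $Z(l,m)=0$ for $m\le l$. For $m_{j-1}\le m\le m_j$ and $l\le m$,
\[
Z(l,m)-Z(l,m_{j-1})=\E\{Z(1,m_j)-Z(1,m_{j-1})\mid U_l,\dots,U_m\}.
\]
By \eqref{eq:doob} with $r=4$ and the bound on $\E M^4$,
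\[
n^{-4}\E\max_{j,l,m}|Z(l,m)-Z(l,m_{j-1})|^4\lesssim N\{N^{-2}+o(1)\}.
\]
Time reversal gives the same bound in the first argument. Letting $n\to\infty$ and then $N\to\infty$ proves asymptotic equicontinuity, so $Q_n$ converges weakly to $Q$ in the uniform norm.

In an almost sure representation, \eqref{eq:DZ} now gives $n^{-3}D(k;l,m)-\sqrt2\,G(k/n;l/n,m/n)\to0$ uniformly. Hence $n^{-6}W[D](k)-2\mathcal W(k/n)\to0$ uniformly. Since $\inf\mathcal W>0$, it follows that $T[D]\dto\cT$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Bradley, R. C. (1988). A central limit theorem for stationary $\rho$-mixing sequences with infinite variance. \emph{Ann. Probab.} 16, 313--332.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
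\item Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. \emph{Ann. Statist.} 45, 771--799.
\item Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item D\"obler, C., Kasprzak, M. and Peccati, G. (2022). Functional convergence of sequential U-processes with size-dependent kernels. \emph{Ann. Appl. Probab.} 32, 551--601.
\item Feng, L. and Wang, H. (2026). High-dimensional two-sample test for elliptical symmetry distribution. arXiv:2605.03265.
\item Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv:2303.10808.
\item Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.
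\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Helson, H. and Sarason, D. (1967). Past and future. \emph{Math. Scand.} 21, 5--16.
\item Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.} 51, 107--138.
\item Ibragimov, I. A. (1975). A note on the central limit theorems for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.
\item Jiang, F., Wang, R. and Shao, X. (2022). Robust inference for change points in high dimension. arXiv:2206.02738.
\item Liu, J., Feng, L., Peng, L. and Wang, Z. (2025). Spatial-sign based high dimensional change point inference. arXiv:2504.19306.
\item Maller, R. A. (1981). A theorem on products of random variables, with application to regression. \emph{Austral. J. Statist.} 23, 177--185.
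\item Merlev\`ede, F., Peligrad, M. and Utev, S. (2019). Functional CLT for martingale-like nonstationary dependent structures. \emph{Bernoulli} 25, 3203--3233. arXiv:1803.11106.
\item Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\item Utev, S. A. (1991). Sums of random variables with $\varphi$-mixing. \emph{Siberian Adv. Math.} 1, 124--155.
\item Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via selfnormalization. \emph{Ann. Statist.} 50, 781--806.
\item Zhao, P. and Feng, L. (2026). Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
\end{list}

\end{document}
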